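# Stackelberg dynamic programming beyond myopic followers: contractive followers and security games

Claude

*Autonomous unpublished manuscript*

**Abstract—** Bucarey, Ordóñez, Della Vecchia and Jean-Marie proved that value iteration and policy iteration solve a discounted Stackelberg stochastic game when the follower's best response ignores the future. We extend their theorem to finite games with a *contractive follower*, who may be far-sighted and may control the transitions. Such games have a stationary feedback strong Stackelberg equilibrium. Both algorithms, run with a vanishing best-response tolerance, converge geometrically to the leader's value. For all discount factors, the class contains the security games with standard schedule families in which the attacker drives the state. With unrestricted transitions, the contraction conjectured for security games is false: there may be no fixed point. Finally, for the family of follower-controlled games built from a given bimatrix, we characterize when every member has an equilibrium and when every member has a unique leader value.

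## I. Introduction

This paper asks when a strong Stackelberg equilibrium (SSE) of a stochastic game can be found by dynamic programming. In each period the leader (player A, she) sees the state and announces a mixed action. The follower (player B, he) sees the announcement and chooses a best response, breaking ties in her favor. The game is

$$\mathcal G=(\mathcal S,\mathcal A,\mathcal B,Q,r_A,r_B,\beta_A,\beta_B).$$

The state set $\mathcal S$ and the action sets $\mathcal A_s,\mathcal B_s$ are finite. Actions $a,b$ in state $s$ give rewards $r_A^{ab}(s),r_B^{ab}(s)$ and lead to $z$ with probability $Q^{ab}(z|s)$. The horizon is infinite and $\beta_A,\beta_B\in[0,1)$.

The Stackelberg operator $T$ maps continuation values to the SSE payoffs of the resulting one-step games. Its fixed points are the stationary form of the feedback Stackelberg solution [4], called fixed point equilibria in [2]. **They are the equilibria studied here.** They need not solve the different problem in which the leader commits once to an entire policy [2], [5], [7], [8].

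Shapley [3] solved zero-sum stochastic games by a contraction argument. Bucarey et al. [1] gave a Stackelberg counterpart for games with myopic follower strategies (MFS): the leader's operator is a contraction, value iteration (VI) has error at most $\|r_A\|_\infty\beta_A^n/(1-\beta_A)$, and policy iteration (PI) converges monotonically. On the basis of experiments, they conjectured that $T$ is contractive for security games. Their later paper [2] adds zero-sum, team and acyclic games, and shows that fixed points can fail to exist in general. Kudo and Akimoto [5] improve committed policies monotonically, with convergence to the Pareto front for a myopic leader. Jeong and Lee [6] bound the error of Q-value iteration with pure policies, up to a residual that does not vanish.

Two works on security games are close to ours. Korzhyk et al. [9] proved that SSE strategies of one-shot security games are minimax when subsets of schedules are schedules. Iqbal, Chappell and Abbott [10] observed, in an attrition game, that adding continuation values preserves the form of a security game. Both ideas are used in Section II-D.

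Our results are the following.

- **A more general convergence theorem** (Theorems II.1, II.3 and II.5). It covers all games with a contractive follower and reduces to the theorems of [1] under MFS. The algorithms use a vanishing tolerance, which VI does not need outside a null set of follower rewards.
- **Security games** (Theorem II.8). The theorem applies to three families of general-sum security games with a far-sighted attacker. In the first he drives the state. In the second, under sign conditions, capture may also end the game. In the third the defender has one resource and a small but otherwise arbitrary influence on transitions.
- **A counterexample to the conjecture** (Theorem II.9). It also shows that the influence allowed in the third family has the right order, for unit payoff gaps, rewards in $[-1,1]$ and a common discount factor of at least $1/2$.
- **A converse** (Theorem II.10). When the leader controls the transitions, [1] shows that all rewards are admissible. When the follower controls them, we determine exactly which reward bimatrices are admissible, allowing arbitrary added terms that depend on the state and his action.

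## II. Algorithms and main results

### A. Contractive follower case (CF)

We write $v$ for a value function of the leader and $w$ for one of the follower. The norm $\|\cdot\|$ is the supremum norm, $\operatorname{osc}$ is maximum minus minimum, and $Q_s^{ab}v=\sum_zQ^{ab}(z|s)v(z)$. The one-step payoffs are

$$L_s(f,b;v)=\sum_af(a)\big[r_A^{ab}(s)+\beta_AQ_s^{ab}v\big],\qquad M_s(f,b;w)=\sum_af(a)\big[r_B^{ab}(s)+\beta_BQ_s^{ab}w\big].$$

For $\varepsilon\in\mathbb R$, define the polytope

$$P_{s,b}(w,\varepsilon)=\{f\in\mathbb P(\mathcal A_s):\ M_s(f,j;w)-M_s(f,b;w)\le\varepsilon\ \text{ for all }j\ne b\}.$$

Action $b$ is *inducible* if $P_{s,b}(w,0)\neq\emptyset$. For $\varepsilon\ge0$ put

$$(U_{w,\varepsilon}v)(s)=\max\{L_s(f,b;v):\ b\in\mathcal B_s,\ f\in P_{s,b}(w,\varepsilon)\}.\tag{1}$$

A policy $\sigma$ assigns a pair $\sigma_s=(f,b)$ to each state. Let $T_A^\sigma v(s)=L_s(\sigma_s;v)$ and $T_B^\sigma w(s)=M_s(\sigma_s;w)$. The maps $U_{w,\varepsilon}$ and $T_A^\sigma$ are monotone, and adding a constant $t$ to the argument adds $\beta_At$ to the image. Hence they are $\beta_A$-contractions. They preserve the ball of radius $R=\|r_A\|/(1-\beta_A)$. Likewise, $T_B^\sigma$ is a $\beta_B$-contraction.

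The Stackelberg operator is

$$T(v,w)=\{(T_A^\sigma v,\,T_B^\sigma w):\ \sigma\text{ attains }U_{w,0}v\text{ in every state}\}.$$

It is set-valued only because the leader may have several optimal announcements. An *orbit* is any sequence with $(v_{n+1},w_{n+1})\in T(v_n,w_n)$. Every orbit is bounded. A *fixed point* satisfies $(v,w)\in T(v,w)$, and a policy that realizes it is an *equilibrium policy*.

**Definition.** The game has a *contractive follower* (CF) if there are a closed set $K\ni(0,0)$ with $T(K)\subseteq K$, a seminorm $p$ on $\mathbb R^{\mathcal S}$ and $\gamma\in[0,1)$ such that:

- **(C1)** $\beta_B|Q_s^{ab}w-Q_s^{aj}w|\le p(w)$ for all $w,s,a,b,j$.
- **(C2)** $p(\tilde w-\tilde w')\le\gamma\,p(w-w')$ whenever $(v,w),(v',w')\in K$, $(\tilde v,\tilde w)\in T(v,w)$ and $(\tilde v',\tilde w')\in T(v',w')$.

Thus $p$ detects every part of the follower's value that can affect his choice, and that part contracts. The operator $T$ itself may be discontinuous. Condition (C1) always holds for $p=2\|\cdot\|$, and it implies

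$$P_{s,b}(w,\varepsilon)\subseteq P_{s,b}\big(w',\,\varepsilon+p(w-w')\big).\tag{2}$$

A game has MFS if the follower's response does not depend on $w$. **Every MFS game has CF with $p=0$** and $K$ the whole space. Indeed, suppose that $\beta_B>0$ and that $Q^{ab}(z|s)$ varies with $b$. For large $N$, the best responses to $a$ at $w=N\mathbf 1_z$ and at $w=-N\mathbf 1_z$ are disjoint, so MFS fails. Hence MFS gives (C1) with $p=0$ (compare [2]), and (C2) is then trivial.

Zero-sum and team games with a common discount factor also have CF, with $K=\{v=-w\}$ and $K=\{v=w\}$ respectively.

### B. Stackelberg operator and value function iteration

Algorithm 1 runs ordinary VI together with a second leader sequence $\hat v_n$, for which the follower is allowed a vanishing error.

**Algorithm 1: Value iteration with tolerance**

1. Set $v_0=w_0=\hat v_0=0$.
2. For $n=0,1,\dots$:
   - choose any $(v_{n+1},w_{n+1})\in T(v_n,w_n)$;
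   - set $\varepsilon_n=\gamma^np(w_1)/(1-\gamma)$ and $U_n=U_{w_n,\varepsilon_n}$;
   - compute $\hat v_{n+1}=U_n\hat v_n$.

**Theorem II.1.** *Let $\mathcal G$ have CF.*

a) *$T$ has a fixed point $(v^*,w^*)$ in $K$, and $v^*$ is the fixed point of the $\beta_A$-contraction $U^*=U_{w^*,0}$.*

b) *Every fixed point $(v,w)\in K$ has $v=v^*$ and $p(w-w^*)=0$.*

c) *In Algorithm 1, $p(w_n-w^*)\le\varepsilon_n$.*

*Proof.* Take an orbit from $(0,0)$ and a cluster point $(\bar v,\bar w)\in K$. By (C2), $p(w_{n+1}-w_n)\le\gamma^np(w_1)$. Summing gives $p(w_n-\bar w)\le\varepsilon_n$.

The set $K^*=\{(v,w)\in K:p(w-\bar w)=0\}$ is nonempty and closed. If $(v,w)\in K^*$ and $(\tilde v,\tilde w)\in T(v,w)$, then $p(\tilde w-w_{n+1})\le\gamma\varepsilon_n$ for all $n$. Therefore $T(K^*)\subseteq K^*$.

By (2), all points of $K^*$ have the same polytopes. On $K^*$ the first component of $T$ is thus the single contraction $U_{\bar w,0}$. Call its fixed point $v^*$. Any cluster point of an orbit in $K^*$ has the form $(v^*,w')$ and lies in $K^*$.

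Let $\sigma$ be any policy attaining $U_{\bar w,0}v^*$. It is optimal at every point $(v^*,w)\in K^*$, so $(v^*,(T_B^\sigma)^kw')\in K^*$ for all $k$. The limit $(v^*,w^*)$ lies in $K^*$ and satisfies $w^*=T_B^\sigma w^*$. It is a fixed point with equilibrium policy $\sigma$, which proves a).

For another fixed point in $K$, (C2) gives $p(w-w^*)\le\gamma p(w-w^*)$. So $p(w-w^*)=0$, and then $v=U^*v$. This proves b). Part c) follows from b) and the first paragraph. ∎

Call $w$ *regular* if, for each inducible pair $(s,b)$, the set $P_{s,b}(w,-\mu)$ is nonempty for some $\mu>0$. In words, every inducible action can be made the unique best response.

**Lemma II.2.** *There is a constant $H$, depending on the game, such that for all $\|v\|\le R$:*

a) *$0\le U_{w^*,\varepsilon}v-U^*v\le H\varepsilon$ for all $\varepsilon\ge0$;*

b) *if $w^*$ is regular, $\|U_{w,0}v-U^*v\|\le H\,p(w-w^*)$ for all $w$.*

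*Proof.* All the values involved lie in $[-R,R]$, so it suffices to treat small $\varepsilon$ and small $p(w-w^*)$. Also, $L_s(\cdot,b;v)$ is $R$-Lipschitz for the $\ell_1$ norm.

a) If $P_{s,b}(w^*,0)$ is empty, then by compactness so is $P_{s,b}(w^*,\varepsilon)$ for small $\varepsilon$. Otherwise we use Hoffman's bound [12]: the distance from a point to the solution set of a solvable linear system is at most a constant times its largest constraint violation. It places each point of $P_{s,b}(w^*,\varepsilon)$ within $O(\varepsilon)$ of $P_{s,b}(w^*,0)$.

b) Put $\varepsilon=p(w-w^*)$. The upper bound on $U_{w,0}v$ follows from (2) and a). For the lower bound, let $(f,b)$ attain $U^*v(s)$ and fix $f^0\in P_{s,b}(w^*,-\mu)$. For $\varepsilon\le\mu$,

$$(1-\varepsilon/\mu)f+(\varepsilon/\mu)f^0\in P_{s,b}(w^*,-\varepsilon)\subseteq P_{s,b}(w,0).$$

This point is within $2\varepsilon/\mu$ of $f$. ∎

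**Theorem II.3.** *Let $\mathcal G$ have CF. Algorithm 1 satisfies*

$$\|\hat v_n-v^*\|\le\frac{\|r_A\|\,\beta_A^n}{1-\beta_A}+2H\sum_{k<n}\beta_A^{\,n-1-k}\varepsilon_k.\tag{3}$$

*If $w^*$ is regular, the ordinary iterates $v_n$ satisfy the same bound.*

*Proof.* By (2) and Theorem II.1c,

$$P_{s,b}(w^*,0)\subseteq P_{s,b}(w_n,\varepsilon_n)\subseteq P_{s,b}(w^*,2\varepsilon_n).$$

Lemma II.2a then gives

$$U^*v\le U_nv\le U^*v+2H\varepsilon_n\qquad(\|v\|\le R).\tag{4}$$

Hence $\|\hat v_{n+1}-v^*\|\le\beta_A\|\hat v_n-v^*\|+2H\varepsilon_n$. Since $\|v^*\|\le R$, induction gives (3). For $v_n$, use Lemma II.2b in place of (4). ∎

The sum in (3) is $O\big(n\max(\beta_A,\gamma)^{n-1}\big)$. Under MFS it vanishes and $\hat v_n=v_n$, so (3) is exactly the bound of [1]. Outside MFS the tolerance is sometimes necessary (Section III), but only on a null set.

**Proposition II.4.** *Given any game, replace $r_B^{ab}(s)$ by $r_B^{ab}(s)+y_{s,b}$. For all $y$ outside a Lebesgue null set, if the new game has CF, then its $w^*$ is regular.*

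*Proof.* Let $N=\sum_s|\mathcal B_s|$. Write $y_{s,b}=\lambda_s+y'_{s,b}$, where $y'$ vanishes at one fixed action of each state. The polytopes depend only on $(y',w)\in\mathbb R^N$. Let $Z$ be the semialgebraic set of pairs $(y',w)$ at which regularity fails.

Regularity fails at $(s,b)$ exactly when $|\mathcal B_s|\ge2$ and

$$\max_f\min_{j\ne b}\,[M_s(f,b;w)-M_s(f,j;w)]=0.$$

Raising $y_{s,b}$ by $t$ raises the left side by $t$. By Fubini's theorem $Z$ is null, so $\dim Z<N$.

Let $Z'$ consist of the triples $(y',w,\sigma)$ such that $(y',w)\in Z$ and each $\sigma_s=(f,b)$ has $f$ a vertex of $P_{s,b}(w,0)$. This set is semialgebraic with finite fibers over $Z$, so $\dim Z'<N$.

In the proof of Theorem II.1 we may choose $\sigma$ to consist of vertices. The equation $w^*=T_B^\sigma w^*$ then expresses $\lambda$ as a semialgebraic function of $(y',w^*,\sigma)$. So all exceptional $y$ lie in one semialgebraic image of $Z'$. Such images do not increase dimension [13]. ∎

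### C. Policy iteration

Algorithm 2 iterates on policies for the leader's value. It uses the operators $U_n$ supplied by Algorithm 1.

**Algorithm 2: Policy iteration with tolerance**

1. Set $u_0=0$.
2. For $n=0,1,\dots$:
   - *Improvement:* choose $\sigma_n$ attaining $U_nu_n$.
   - *Evaluation:* let $u_{n+1}$ be the fixed point of $T_A^{\sigma_n}$.

**Theorem II.5.** *Let $\mathcal G$ have CF. For $n\ge1$,*

$$\|u_n-v^*\|\le2R\beta_A^{n-1}+\frac{2H}{1-\beta_A}\sum_{k<n}\beta_A^{\,n-1-k}\varepsilon_k.$$

*Every cluster point of $(\sigma_n)$ is an equilibrium policy. If $p=0$, then $(u_n)_{n\ge1}$ increases to $v^*$, and two consecutive terms agree only if they equal $v^*$.*

*Proof.* We follow the usual analysis of approximate PI [14]. Write $\beta=\beta_A$ and $d_n=2H\varepsilon_n$. By (4),

$$u_{n+1}=T_A^{\sigma_n}u_{n+1}\le U_nu_{n+1}\le U^*u_{n+1}+d_n.$$

Iterating $U^*$ gives $u_{n+1}\le v^*+d_n/(1-\beta)$. Moreover,

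$$T_A^{\sigma_{n+1}}u_{n+1}=U_{n+1}u_{n+1}\ge U^*u_{n+1}\ge u_{n+1}-d_n.$$

Apply $T_A^{\sigma_{n+1}}$ repeatedly and sum the increments. This gives

$$u_{n+2}\ge U^*u_{n+1}-\beta d_n/(1-\beta).$$

So $e_n=\|(v^*-u_n)^+\|$ satisfies $e_{n+2}\le\beta e_{n+1}+\beta d_n/(1-\beta)$, with $e_1\le2R$. Together with the upper estimate, this proves the bound. If $p=0$, the same inequalities read $u_{n+2}\ge U^*u_{n+1}\ge u_{n+1}$, which gives the last assertion.

A cluster point $\sigma$ is feasible for the polytopes $P_{s,b}(w^*,0)$ and satisfies $T_A^\sigma v^*=v^*$. It therefore attains $U^*v^*$, and the proof of Theorem II.1 shows that it is an equilibrium policy. ∎

### D. Security games

We use the standard payoff model [9], since [1] does not spell one out. The follower attacks a target $b\in\mathcal B_s$. Each leader action is a *schedule* $a\subseteq\mathcal B_s$ of covered targets, and

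$$r_A^{ab}(s)=x_{s,b}+\alpha_{s,b}\mathbf 1[b\in a],\qquad r_B^{ab}(s)=y_{s,b}-\delta_{s,b}\mathbf 1[b\in a],$$

with *gaps* $\alpha_{s,b},\delta_{s,b}>0$.

We assume that targets can be *released*: for all $a$ and $b$, some schedule contains $a\setminus\{b\}$ and omits $b$. This holds for families closed under subsets, and for the family of all $k$-subsets with $k<|\mathcal B_s|$. An action such as waiting is a target that belongs to no schedule. A *terminal state* $\dagger$ is absorbing and has zero rewards.

The leader's influence on transitions is measured by

$$\theta=\max_{s,a,a',b}\ \tfrac12\sum_z\big|Q^{ab}(z|s)-Q^{a'b}(z|s)\big|.$$

Put $\Omega_i=\beta_i\operatorname{osc}(r_i)/(1-\beta_i)$ for $i=A,B$. We consider three families.

- **(S1) Attacker-driven games.** Transitions do not depend on $a$.
- **(S2) Capture may end the game.** An attack on an uncovered target $b$ moves the state according to a law $q_{s,b}$. If $b$ is covered, the game moves to $\dagger$ with probability $\rho_{s,b}\in[0,1]$ and otherwise follows $q_{s,b}$. We require $r_A\le0$, and that each state has an action $b$ with $r_B^{ab}(s)\ge0$ for all $a$.
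- **(S3) One resource with small influence.** The schedules are the singletons, $|\mathcal B_s|\ge2$, and in each state
$$\theta\Big(2\Omega_B+\Omega_A\max_b\frac{\delta_{s,b}}{\alpha_{s,b}}\Big)\sum_b\frac1{\delta_{s,b}}<1.$$

The attacker's influence on transitions is unrestricted in all three families. The discount factors are unrestricted in the first two.

For a one-shot game with payoffs $(L,M)$, let $\operatorname{val}M=\min_f\max_bM(f,b)$. The next lemma is the result of [9], with its argument adapted to the release assumption.

**Lemma II.6.** *Every SSE of a one-shot security game gives the follower $\operatorname{val}M$.*

*Proof.* Let $u=\operatorname{val}M$, attained by $f^*$. A best response always earns at least $u$. Suppose that $b$ is a best response to $f$ and $M(f,b)>u$.

Release $b$ in each schedule used by $f^*$, obtaining $f^0$. No other target loses coverage, and $M(f^0,b)\ge M(f,b)>u\ge M(f^*,b)$. So some convex combination $f'$ of $f^0$ and $f^*$ has $M(f',b)=u\ge M(f',j)$ for all $j$. It induces $b$ with strictly more coverage than $f$ does. Hence $(f,b)$ is not an SSE. ∎

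In (S3), continuation values destroy the security form of the one-step game. The minimax property nevertheless survives.

**Lemma II.7.** *Consider square matrices $L_{ab}=\alpha_b\mathbf 1[a=b]+E_{ab}$ and $M_{ab}=-\delta_b\mathbf 1[a=b]+F_{ab}$, with $\alpha_b,\delta_b>0$. Suppose that each column of $E$ has oscillation at most $\eta_A$, and each column of $F$ at most $\eta_B$. Let $D=\sum_b1/\delta_b$. If*

$$2\eta_B+\eta_A\max_b(\delta_b/\alpha_b)<1/D,$$

*then every SSE gives the follower $\operatorname{val}M$.*

*Proof.* Identify rows with columns. By Kakutani's theorem there is a distribution $f^*$ supported on best responses to $f^*$. Take $f\ne f^*$ and a best response $b$ to $f$. Put $d=f-f^*$ and $t=\|d\|_1/2$. Since $d$ sums to zero, every column satisfies $|d\cdot E_j|\le\eta_At$ and $|d\cdot F_j|\le\eta_Bt$.

The negative entries of $d$ sum to $-t$, so some $j$ has $-\delta_jd_j\ge t/D$. Then $f_j^*>0$, so $j$ is a best response to $f^*$. Consequently

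$$d\cdot M_b\ \ge\ \max_iM(f,i)-\max_iM(f^*,i)\ \ge\ d\cdot M_j\ \ge\ t(1/D-\eta_B)>0.$$

In particular, $f^*$ is minimax. The same inequality gives $-\delta_bd_b\ge t(1/D-2\eta_B)>0$. So $f_b^*>0$, and $b$ is also a best response to $f^*$. Finally,

$$d\cdot L_b\le-t\,\frac{\alpha_b}{\delta_b}\Big(\frac1D-2\eta_B\Big)+t\eta_A<0.$$

The leader strictly prefers $(f^*,b)$ to $(f,b)$. Hence every SSE uses $f^*$. ∎

**Theorem II.8.** *Every game in (S1), (S2) or (S3) has CF with $p=2\|\cdot\|$ and $\gamma=\beta_B$. Its operator $T$ has exactly one fixed point in the whole space. The function $w^*$ is the value of the zero-sum stochastic game with payoff $r_B$, and ordinary VI satisfies*

$$\|w_n-w^*\|\le\|r_B\|\,\beta_B^n/(1-\beta_B).$$

*Proof.* Shapley's operator $\Phi w(s)=\operatorname{val}M_s(\cdot,\cdot\,;w)$ is a $\beta_B$-contraction whose fixed point is the zero-sum value [3]. It suffices to find a closed invariant set $K$, containing $(0,0)$ and all fixed points, on which the second component of $T$ is $\Phi w$.

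In (S1), take the whole space. Continuation values change only $x$ and $y$, so Lemma II.6 applies.

In (S2), take $K=\{v\le0\le w,\ v(\dagger)=w(\dagger)=0\}$. The sign assumptions make it invariant. A fixed point vanishes at $\dagger$ and satisfies $\max v\le\beta_A\max v$ and $\min w\ge\beta_B\min w$, so it lies in $K$. On $K$, each one-step game is a security game with gaps

$$\alpha_{s,b}-\beta_A\rho_{s,b}\,q_{s,b}v>0,\qquad\delta_{s,b}+\beta_B\rho_{s,b}\,q_{s,b}w>0.$$

Lemma II.6 applies again.

In (S3), define $K$ by $\operatorname{osc}v\le\operatorname{osc}(r_A)/(1-\beta_A)$ and $\operatorname{osc}w\le\operatorname{osc}(r_B)/(1-\beta_B)$. It is invariant under every $(T_A^\sigma,T_B^\sigma)$ and contains the values of every policy. Since $|Q_s^{ab}v-Q_s^{a'b}v|\le\theta\operatorname{osc}v$, and likewise for $w$, Lemma II.7 applies with $\eta_i=\theta\Omega_i$. ∎

Some restriction on the transitions is unavoidable.

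**Theorem II.9.** *Let $\beta_A=\beta_B=\beta\in(0,1)$, $m\ge3$ and*

$$\frac{8(1-\beta)}{\beta^2(m-1)}<\theta\le1.$$

*There is a four-state, one-resource security game with influence $\theta$, at most $m$ targets per state, unit gaps and rewards in $(-1,1)$, in which no orbit of $T$ converges. In particular, $T$ has no fixed point and is not a contraction for any norm.*

*Proof.* The game is given below. Covered attacks reward the defender and penalize the attacker, and uncovered attacks do the reverse.

| State | Targets | $x$ | $y$ | Next state |
|---|---|---|---|---|
| $z_0$ | $1,2$ | $-1/2$ | $1/2$ | $z_0$ |
| $z_1$ | $1,2$ | $-1/4$ | $1/2$ | $z_1$ |
| $s$ | $1,\dots,m$ | $-1/2$ | $1/2$ | $c$ with probability $\theta\,\mathbf 1[a=\{1\}]$, otherwise $z_0$ |
| $c$ | $1$ | $-\beta/8$ | $\beta/4$ | $z_1$ |
| $c$ | $2$ | $-1+\beta/8$ | $1-\beta/4$ | $s$ |

Suppose that an orbit converges to $(v,w)$. At $z_0$ and $z_1$ the defender mixes uniformly. Hence $v(z_0)=w(z_0)=w(z_1)=0$ and $v(z_1)=1/(4(1-\beta))$.

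At $s$ the attacker picks a least covered target. Let $t$ be the coverage of target 1, and put $\lambda=\beta\theta v(c)$. Passing to the limit,

$$v(s)=-\tfrac12+\max_{0\le t\le1}\Big[\min\Big(t,\frac{1-t}{m-1}\Big)+\lambda t\Big].\tag{5}$$

Along the orbit the defender eventually uses $t=1$ if $\lambda>1/(m-1)$. She eventually uses the uniform distribution if $-1<\lambda<1/(m-1)$. At $c$, target 1 is inducible at step $n$ exactly when $w_n(s)-w_n(z_1)\le1/2$.

*Case 1: target 1 is inducible at $c$ infinitely often.* Then $w(s)\le1/2$ and

$$v(c)\ge-\frac\beta8+\frac{\beta}{4(1-\beta)}\ge\frac{\beta}{8(1-\beta)}.$$

So $\lambda>1/(m-1)$, which gives $w(s)=1/2+\beta\theta w(c)$. By attacking target 2 at $c$, the follower secures

$$w(c)\ge-\beta/4+\beta w(s)=\beta/4+\beta^2\theta w(c).$$

Thus $w(c)>0$ and $w(s)>1/2$, a contradiction.

*Case 2: it is inducible only finitely often.* Then $d=w(s)-1/2\ge0$. The defender eventually covers target 2 at $c$, so $v(c)=\beta/8+\beta v(s)$ and $w(c)=\beta(d+1/4)$. By (5), $-1/2\le v(s)\le-1/6+\lambda^+$. Hence

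$$-3\beta/8\le v(c)\le-\beta/24+\beta^2\theta\,v(c)^+.$$

This forces $-1<\lambda<0$. The defender is eventually uniform at $s$, and $w(s)=1/2-1/m+\beta\theta w(c)/m$. Therefore $md=-1+\beta^2\theta(d+1/4)<d$, which contradicts $d\ge0$. ∎

The two theorems match up to an absolute constant. Consider one-resource games with between 2 and $m$ targets per state ($m\ge3$), unit gaps, rewards in $[-1,1]$ and a common $\beta\ge1/2$. Condition (S3) holds whenever $\theta<(1-\beta)/(6m)$. A counterexample exists whenever $48(1-\beta)/m<\theta\le1$.

### E. General follower-controlled case

Fix $\beta_A,\beta_B\in(0,1)$ and a bimatrix $(\mathbf A,\mathbf B)$ with $m\ge2$ columns. Let $\mathcal C$ be the family of finite games with a terminal state $\dagger$ in which:

- transitions do not depend on $a$;
- each state $s\ne\dagger$ has rewards $\mathbf A_{ab}+x_{s,b}$ and $\mathbf B_{ab}+y_{s,b}$, for arbitrary $x_s,y_s\in\mathbb R^m$.

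Every one-step game at a nonterminal state again has the form $(\mathbf A_{ab}+x_b,\mathbf B_{ab}+y_b)$. The *effective shifts* $x,y$ include the continuation values.

Let $D_b$ be the set of $y\in\mathbb R^m$ for which $b$ is inducible. These sets are closed convex polyhedra and cover $\mathbb R^m$. For $y\in D_b$, maximize $f\cdot\mathbf A_b$ over the $f$ that induce $b$. Let $I_b(y)$ be the interval of payoffs $f\cdot\mathbf B_b+y_b$ that the maximizers give the follower.

The value of a bounded linear program is continuous and piecewise affine in its right-hand side, on the set where the program is feasible. Applying this twice shows that the endpoints of $I_b$ are continuous and piecewise affine on $D_b$.

**Theorem II.10.**

a) *Every game in $\mathcal C$ has a fixed point if and only if $\bigcap_{b:\,y\in D_b}I_b(y)\neq\emptyset$ for all $y$.*

b) *The following are equivalent.*

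1. *Every game in $\mathcal C$ has CF with $K$ the whole space.*
2. *Every game in $\mathcal C$ has a fixed point, and all its fixed points have the same leader value.*
3. *In every game in $\mathcal C$, $w_n$ converges along every orbit from $(0,0)$.*
4. *For all $y$, $\bigcup_{b:\,y\in D_b}I_b(y)$ is a single point $h(y)$, and the Lipschitz constant $\Lambda$ of $h$ for the supremum norm satisfies $\beta_B\Lambda<1$.*

*Proof.* Put $\kappa=\max|\mathbf A_{ab}|$, and let $e_b$ be the unit vectors. In the constructions below, all unspecified transition probability goes to $\dagger$.

*A test state.* We have $\{t:te_1\in D_1\}=[t_0,\infty)$ for some real $t_0$. Given a state $s$ and numbers $\tau,N$, add a state $c$ with $x_c=Ne_1$ and $y_c=(t_0-\beta_B\tau)e_1$, from which action 1 leads to $s$. At a fixed point, action 1 is inducible at $c$ exactly when $w(s)\ge\tau$. Hence

$$w(s)<\tau\ \Rightarrow\ |v(c)|\le\kappa,\qquad w(s)\ge\tau\ \Rightarrow\ v(c)\ge N-\kappa+\beta_Av(s).\tag{6}$$

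*Part a), sufficiency.* The function $\max_{b:y\in D_b}\min I_b(y)$ is upper semicontinuous. By hypothesis it lies below the lower semicontinuous function $\min_{b:y\in D_b}\max I_b(y)$. Hahn's insertion theorem (see [15]) provides a continuous function $h$ between any two such functions. Thus $h(y)\in I_b(y)$ whenever $y\in D_b$, and $|h(y)-\max_by_b|\le\max|\mathbf B_{ab}|$.

With $w(\dagger)=0$, consider the continuous map

$$w\longmapsto\Big(h\big((y_{s,b}+\beta_BQ_s^bw)_b\big)\Big)_{s\ne\dagger}.\tag{7}$$

It sends a large cube into itself, so by Brouwer's theorem it has a fixed point $w$. Every such $w$ extends to a fixed point of $T$. To see this, let $v$ be the fixed point of $U_{w,0}$. In each state choose an action $b$ that is optimal for the leader. Among her optimal ways to induce it, choose one that gives the follower the payoff $h$.

*Part a), necessity.* Intervals with empty intersection include two disjoint ones. After relabeling, there are $y^0\in D_1\cap D_2$, a number $\tau$ and an open neighborhood $Y$ of $y^0$ such that $I_1>\tau$ on $Y\cap D_1$ and $I_2<\tau$ on $Y\cap D_2$. We build a negative feedback loop, in the spirit of the examples in [2] and [17].

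Suppose first that the column $\mathbf B_1-\mathbf B_2$ is not constant. Then $D_1\cap D_2$ has interior points: put $y_2-y_1$ strictly between the extreme entries of that column, and make the other coordinates very low. By convexity we may move $y^0$ and shrink $Y$ so that $Y\subseteq D_1\cap D_2$.

Take a state $s$ with $y_s=y^0$, $x_{s,1}=0$ and $x_{s,b}=-3\kappa-1$ for $b\ne1$. Let action 2 lead with probability $\epsilon>0$ to the test state $c$ of $s$. The follower's values at fixed points are bounded independently of $\epsilon$ and $N$. So for small $\epsilon$, his effective shift at $s$ lies in $Y$, and $v(s)\ge-\kappa$. Now choose $N$ with $\beta_A\epsilon(N-2\kappa)>5\kappa+1$. By (6):

- if $w(s)<\tau$, the leader induces action 1 at $s$, so $w(s)>\tau$;
- if $w(s)\ge\tau$, she induces action 2, so $w(s)<\tau$.

Hence there is no fixed point.

Suppose next that $\mathbf B_1-\mathbf B_2$ is constant. Since $y^0\in D_1\cap D_2$, the columns $\mathbf B_1+y_1^0$ and $\mathbf B_2+y_2^0$ coincide. Take one state $s$ with $y_s=y^0-\beta_B\epsilon\tau e_2$, $x_{s,1}=x_{s,2}=0$ and $x_{s,b}=-N$ otherwise. Let action 2 return to $s$ with probability $\epsilon$.

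At a fixed point, the effective shift is $y^0+te_2$ with $t=\beta_B\epsilon(w(s)-\tau)$. It lies in $Y$ for small $\epsilon$. Action 1 is inducible exactly when $t\le0$, and action 2 exactly when $t\ge0$. Thus $v(s)\ge-\kappa/(1-\beta_A)$, and for large $N$ the leader induces one of these two. But inducing 1 gives $t>0$, and inducing 2 gives $t<0$. Again there is no fixed point.

*Part b).* Assume 4. Since $h(y+t\mathbf 1)=h(y)+t$, we have $\Lambda\ge1$. The follower's component of $T$ therefore depends on $w$ alone and is a contraction of modulus $\beta_B\Lambda$. This gives 1 and 3. Theorem II.1 shows that 1 implies 2.

Now assume that 4 fails. We construct an orbit that violates 3, and a game with two fixed points that differ in some $w(s)$.

Suppose that the union contains two points at some $y$. Choose $x$ so that all inducible actions are equally good for the leader. One state with these shifts, leading to $\dagger$, has two such fixed points and an orbit that alternates between them.

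Otherwise $h$ is well defined, continuous and piecewise affine, and $\beta_B\Lambda\ge1$. Here $\Lambda$ is the largest $\ell_1$ norm of a gradient on a full-dimensional piece. So there are $y^0$ and $\xi\in\{-1,1\}^m$ with $h(y^0+t\xi)=h(y^0)+\Lambda t$ for small $|t|$. Adding a constant to $y^0$, we may assume $h(y^0)=0$. Put $\pi=1/(\beta_B\Lambda)\le1$, and use two states $s_i$, $i=\pm1$, with $x_{s_i}=0$.

- Let $y_{s_i}=y^0$, and let action $b$ lead from $s_i$ to $s_{i\xi_b}$ with probability $\pi$. For every small $u$, the function $w(s_i)=iu$ is fixed by (7), so it extends to a fixed point of $T$.
- Let instead $y_{s_i}=y^0+iu\mathbf 1$ for a small $u>0$, and let $b$ lead from $s_i$ to $s_{-i\xi_b}$ with probability $\pi$. Then $w_n(s_i)$ alternates between $0$ and $iu$.

Thus 3 fails in both situations. Finally, take the game with two fixed points and add a test state with $\tau$ strictly between the two values of $w(s)$. No state leads to it, so both fixed points extend. By (6), their values $v(c)$ differ for large $N$. Thus 2 fails as well. ∎

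All the possibilities in the theorem occur.

- Security bimatrices satisfy condition 4 with $\Lambda=1$, by Lemma II.6.
- For $\mathbf A=\begin{pmatrix}0&0\\-1&1\end{pmatrix}$ and $\mathbf B=\begin{pmatrix}0&0\\2&1\end{pmatrix}$, the function $h$ equals $y_1$, $2y_2-y_1$ or $1+y_2$ according as $y_2-y_1$ lies below, in or above $[0,1]$. Fixed points always exist, but the properties in b) hold only for $\beta_B<1/3$.
- If $\mathbf A=\mathbf B$ is the $2\times2$ identity, then $I_b(y)=\{1+y_b\}$ for $|y_1-y_2|\le1$. Some game in $\mathcal C$ has no fixed point.

## III. Computational results

The results of this section are exact; we report no numerical experiments. Each operator (1) is evaluated with one linear program per pair $(s,b)$, as in [11]. For attacker-driven games, iteration can be avoided altogether.

**Corollary III.1.** *For a game in (S1) with rational data and explicitly listed schedules, the fixed point and an equilibrium policy can be computed exactly in polynomial time. The discount factors may be part of the input.*

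*Proof.* First solve the single-controller linear program [16] in the variables $w$ and $f_s\in\mathbb P(\mathcal A_s)$:

$$\min\sum_sw(s)\quad\text{subject to}\quad w(s)\ge\sum_af_s(a)r_B^{ab}(s)+\beta_BQ_s^bw\quad\text{for all }s,b.$$

A vector $w$ is feasible exactly when $w\ge\Phi w$, so the optimum is $w^*$. Next, for each inducible $(s,b)$, compute the largest immediate leader reward $\ell_{s,b}$ over $P_{s,b}(w^*,0)$. Finally, minimize $\sum_sv(s)$ subject to $v(s)\ge\ell_{s,b}+\beta_AQ_s^bv$ for these pairs. The constraints say that $v\ge U^*v$, so the optimum is $v^*$. A tight constraint in each state gives an equilibrium policy. ∎

**The tolerance cannot always be dropped.** Consider the following game in (S1), with $\beta_A=\beta_B=1/2$. State $z$ is absorbing and has rewards $(2,1)$. State $c$ has two targets, one resource, unit gaps, $x=(0,0)$ and $y=(0,2)$. Target 1 leads to $z$ and target 2 leads to $\dagger$.

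With $w(\dagger)=0$, target 1 is inducible exactly when $w(z)\ge2$. Since $w_n(z)=2-2^{1-n}$, ordinary VI gives $v_n(c)=1$ for all $n\ge1$. However, $w^*(z)=2$ and $v^*(c)=2$. So even in (S1), $T$ can be discontinuous and ordinary VI can converge to a wrong value. By Theorem II.3, $\hat v_n(c)\to2$.

## IV. Conclusions and future work

Stackelberg dynamic programming works whenever the part of the follower's value that affects his choices contracts, provided a vanishing tolerance is used. This extends the convergence theorem of [1] to far-sighted followers. The security games conjecture is false for unrestricted transitions. In the families (S1)–(S3), the follower's component of $T$ is a contraction on an invariant set and the equilibrium values are unique.

Three questions remain open here. The first is to extend (S3) to several resources. The second is the complexity of testing the conditions of Theorem II.10 for a given bimatrix. The third is to determine when these feedback equilibria are also optimal as commitments to an entire policy.
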